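\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[left=1in, right=1in, bottom=1.15in, top=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RREV}{\mathit{RREV}}
\newcommand{\SM}{\mathit{SM}}

\title{Hold-up Mining Equilibria:\\ The Value of Commitment against Informed Longest-Chain Miners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spy inside a mining pool learns the hashes of the blocks that the pool is hiding, so other miners can mine on top of them. This has been proposed as a cure for selfish mining. We study what happens when miners use the information in their own interest. One selfish pool, with power $\alpha<1/2$, can commit to any strategy. A fraction $\eta$ of the power mines honestly. The remaining miners are rational and may extend hidden blocks, but they release their own blocks at once and never mine below the height of the public chain. There are no bribes, network advantages or mining costs.

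We prove that for $\eta<1/2$, the supremum of the long-run shares that the selfish pool can secure in \emph{every} subgame-perfect equilibrium is exactly $\min\{1,\alpha/\eta\}$. This holds (a) against one-shot miners and discounting pools of any size, and (b) against pools that maximize their long-run share, if each has power below $1/2-\eta$. In both cases, when all other miners are rational, a pool of any positive size takes almost all rewards. Against one-shot miners, an arbitrarily small prior belief in the commitment is enough. Conversely, if $\eta>1/2$, a pool with $\alpha\le(2\eta-1)/30$ cannot beat honest mining, whatever the rational miners do.
\end{abstract}

\section{Introduction}\label{sec:intro}

In Bitcoin~\cite{nakamoto}, miners compete to append blocks to a chain, and each block on the longest chain earns a reward. If everybody extends the longest chain and publishes at once, rewards are proportional to mining power. Eyal and Sirer~\cite{eyal} showed that a large pool does better by hiding blocks and using them to displace the blocks of others. Their \emph{selfish mining} attack has reassuring limits. Under uniform tie-breaking it needs a quarter of the power. Moreover, against honest opponents, no strategy gives a pool of power $\alpha$ a share above $\alpha/(1-\alpha)$~\cite{sapirshtein}.

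These limits assume that the victims do not react. Zhang, Li, Li, Kong and Deng~\cite{zhang} asked what happens when they do. They observed that a pool cannot hide its blocks from a spy among its own members, and built a counter-strategy, insightful mining, on this observation. They also solved an $n$-pool game in which every pool has spies and picks one of two fixed strategies. In that game, honest mining is an equilibrium when no pool exceeds $1/3$. Their paper closes with a further idea, which also underlies the detective mining of Lee and Kim~\cite{lee}. The spy learns the hash of the latest hidden block, so everybody can mine on top of it, and hiding a block seems to become pointless. How strategic miners would really play with this option was left open. We take up that problem in the following form.

\begin{center}
\textit{If miners see a pool's hidden blocks and extend them whenever it pays,\\ how much can that pool earn in equilibrium? And how large must it be to profit?}
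\end{center}

\subsection{Our Contributions}

We consider a selfish pool with power $\alpha\in(0,1/2)$, an honest pool with power $\eta$, and \emph{informed miners} with the remaining power $\beta$. Informed miners see all blocks and use arbitrary history-dependent strategies, subject to two rules of the protocol: they release their blocks at once, and they never mine below the height of the public chain. The selfish pool is unrestricted and can commit to its strategy. It makes no payments and has no advantage in ties. Our main result is that, for $\eta<1/2$ and the preferences described below, the value of this game to the selfish pool is
\[
V(\alpha,\eta):=\frac{\alpha}{\max\{\alpha,\eta\}}=\min\Big\{1,\frac{\alpha}{\eta}\Big\}.
\]
This is the share it would get if the informed miners did not exist and it won every tie. It always exceeds $2\alpha$. For $\eta=0$ it equals $1$, however small $\alpha$ is.

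The lower bound comes from a strategy that we call \emph{hold-up mining}. A pool with a hidden lead can orphan whatever is mined on the public chain. It can also void whatever is mined on one of its hidden blocks, by never releasing that block. An informed miner then has no outside option, and accepts any small chance of being paid. The pool first uses such miners to lengthen its lead. Then it sends them to a side branch that it releases only with small probability, while it extends the real chain alone.

We prove that hold-up mining earns $V-\eps$ in every subgame-perfect equilibrium when the informed miners are one-shot players or discount the future (Theorem~\ref{thm:holdup}). Their sizes do not matter; they may even form a single pool with $99\%$ of the power. Against one-shot players, any positive prior probability of commitment suffices (Theorem~\ref{thm:reputation}).

Next we turn to the payoff used in~\cite{zhang}, where pools maximize their long-run share. No finite lead frightens such a pool. Nevertheless, the selfish pool again earns $V-\eps$ in every subgame-perfect equilibrium, provided that each informed pool has power below $1/2-\eta$ (Theorem~\ref{thm:patient}). Here it makes it profitable for the other pools to exclude the first one that resists.

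Finally, we show that the boundary $\eta=1/2$ cannot be moved. If $\eta>1/2$, sufficiently small pools gain nothing, even with the full help of the informed miners (Theorem~\ref{thm:majority}). Table~\ref{tab:summary} collects the results. They concern long-run shares, and our strategies can take very long to get started; see Section~\ref{sec:discussion}.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\hline\hline
Honest power & Informed miners & Share of the selfish pool & Result\\
\hline
any & any behavior & at most $V$ & Prop.~\ref{prop:upper}\\
$\eta<1/2$ & one-shot or discounting & at least $V-\eps$, by commitment & Thm.~\ref{thm:holdup}\\
$\eta<1/2$ & one-shot & at least $V-\eps$, by reputation & Thm.~\ref{thm:reputation}\\
$\eta<1/2$ & patient, each below $1/2-\eta$ & at least $V-\eps$, by commitment & Thm.~\ref{thm:patient}\\
$\eta>1/2$ & any behavior & at most $\alpha$ if $\alpha\le(2\eta-1)/30$ & Thm.~\ref{thm:majority}\\
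\hline\hline
\end{tabular}
\caption{Overview of the results. Informed miners obey the two protocol rules throughout.}\label{tab:summary}
\end{table}

\subsection{Related Work}

The best response to honest opponents is well studied. Sapirshtein et al.~\cite{sapirshtein} compute nearly optimal policies, and our Proposition~\ref{prop:upper} is their upper bound adapted to three types of miners. Kiayias et al.~\cite{kiayias} prove that honest mining is a best response up to power $0.308$ in a game where hidden blocks are announced but cannot be extended by others. Sakurai et al.~\cite{sakurai} give near-tight bounds on such thresholds. Mueller-Frank, Pan and Tamuz~\cite{inertial} construct a fair equilibrium whenever all miners are below $1/2$. Off the equilibrium path their miners stay on a chain that is shorter than the longest public one, which our informed miners may not do.

The closest works let miners react to a block whose content is missing. In the denial-of-service attack of Mirkin et al.~\cite{bdos}, the attacker publishes only a header and abandons it if somebody extends it. We take this way of voiding blocks from them. Their aim is to make miners stop, and Hu et al.~\cite{pdos} add pool infiltration to make such an attack profitable. In the partial selfish mining of Yu et al.~\cite{psm}, the attacker attracts rational miners to its hidden branch, as in our building rounds, and posts a deposit to guarantee that the branch is released. For $\alpha=0.2$ and $\beta=0.5$, their basic attack improves on honest mining by $1.25\%$, whereas $V=2/3$. Zhou et al.~\cite{optimistic} bound the consensus security of miners who, by a fixed rule, extend blocks before validating them.

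It is known that a small pool can gain something from rational opponents. Sarenche et al.~\cite{sarenche} show this for the largest pool, and for pools that pay bribes to orphan the blocks of smaller ones. Threats and conditional promises also drive feather-forking~\cite{miller} and the $P+\epsilon$ attack~\cite{buterin}. To our knowledge, no earlier work determines the optimal share against rational miners who can extend hidden blocks, or shows that an arbitrarily small pool can approach the whole reward without side payments.

We also borrow three proof ideas. Theorem~\ref{thm:reputation} follows the reputation argument of Fudenberg and Levine~\cite{fl89}. Ranking the players to force a unique outcome is the divide-and-conquer method of Segal~\cite{segal} and Winter~\cite{winter}. In Section~\ref{sec:majority} we weigh the damage done by a dishonest block against the risk of losing it, in the spirit of~\cite{inertial}.

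\section{Preliminaries}\label{sec:prelim}

\subsection{Proof of Work}
A block consists of a header and a body. The header contains the hash of the parent block and the solution of a puzzle. A miner who includes no transactions can extend a block without having its body. However, nodes accept a chain only when they have all of its bodies. The owner of a withheld body therefore decides whether any descendant of that block is ever paid.

\subsection{Mining Pools and Spies}
A pool manager hands its members tasks that contain the hash of the intended parent. A spy who joins the pool thus learns the hashes of the hidden blocks on which the pool works~\cite{zhang,lee}. As in the mining game of~\cite{zhang}, we let all strategic players observe every block and its finder. The selfish pool in our constructions wants to be observed, and could simply announce its headers.

\subsection{Selfish Mining}
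Difficulty adjustment keeps the growth rate of the accepted chain fixed. A long-lived pool therefore cares about its share of that chain, and it gains when the blocks of others are wasted. Following~\cite{eyal,sapirshtein,zhang}, we ignore network delay, transaction fees and mining costs.

\section{Hold-up Mining Strategy}\label{sec:holdup}

\subsection{Model and Strategy}\label{sec:model}

The blocks form a tree rooted at the genesis block, and $h(x)$ is the height of block $x$. In each step $t=1,2,\dots$ one block is found. Independently of the past, the finder is the selfish pool with probability $\alpha\in(0,1/2)$, an informed miner with probability $\beta$, and the honest pool with probability $\eta=1-\alpha-\beta$. The finder chooses the parent.\footnote{This is equivalent to letting all miners choose before the draw, with only the finder's choice being observed.} Honest and informed blocks are \emph{released} at once. At the end of each step, the selfish pool may release any of its blocks. All of this is observed by everybody.

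A block is \emph{public} if it and all its ancestors are released, and \emph{hidden} otherwise. The \emph{public height} $\ell$ is the largest height of a public block. A public block of height $\ell$ is a \emph{public tip}, and the \emph{main chain} is the path to the oldest public tip. The players differ in the parents they may choose.
\begin{itemize}
\item The honest pool extends a uniformly random public tip.
\item An informed miner may extend any block of height at least $\ell$, public or hidden.
\item The selfish pool may extend any block.
\end{itemize}
Informed miners can thus play the refined honest strategy of~\cite{zhang}, or mine behind hidden blocks. Unlike the insightful pool of~\cite{zhang}, they do not withhold.

Let $\ell_t$ be the public height after step $t$, and let $r_i(t)$ be the number of blocks of player $i$ on the main chain at that time. The \emph{relative revenue} of $i$ is
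\[
\RREV_i=\E\Big[\liminf_{t\to\infty}\frac{r_i(t)}{\ell_t}\Big],
\]
with $0/0=0$. The selfish pool, denoted by $\SM$, maximizes $\RREV_{\SM}$.

\begin{proposition}\label{prop:upper}
For all strategies of all players, $\RREV_{\SM}\le V(\alpha,\eta)$.
\end{proposition}
\begin{proof}
Every honest block raises the public height. So almost surely $\ell_t\ge\eta t-o(t)$, while $r_{\SM}(t)\le\min\{\ell_t,\alpha t+o(t)\}$.
\end{proof}

A block \emph{survives} if it is on the main chain from some time on. In this section the informed miners are \emph{impatient}, meaning that their power is divided in any way among the following two kinds of players.
\begin{itemize}
\item \emph{One-shot miners.} Each block found with their power belongs to a new player, who maximizes the probability that this block survives.
\item Finitely many \emph{discounting pools}. Pool $i$ has a factor $\lambda_i\in(0,1)$. It maximizes the expected sum of $\lambda_i^t$ over the steps $t$ in which it finds a block that survives. For example, the pool may leave the market with probability $1-\lambda_i$ per step and keep its claims on earlier blocks.
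\end{itemize}
A strategy of the selfish pool induces a game among the informed miners. An \emph{equilibrium} is a subgame-perfect equilibrium of this game, possibly in mixed strategies. The strategy \emph{secures} $v$ if an equilibrium exists and $\RREV_{\SM}\ge v$ in every equilibrium.

We now describe hold-up mining. To \emph{release a path} is to release all of one's blocks on it. To \emph{abandon} a block is to decide never to release it. A block is \emph{dead} if it or one of its ancestors is abandoned. The parameters are a probability $p\in(0,1)$ and positive integers $T$, $K$, $J_1\le J$ and $L\ge 2T+4$. The strategy runs in cycles. At the end of each cycle the selfish pool abandons all its unreleased blocks.

\medskip
\textit{Stage 1: waiting.} The selfish pool tries to find $L$ blocks in consecutive steps. It mines the first on the public tip and each further one on its predecessor, and withholds them. If somebody else finds a block, it abandons the partial run and starts again. A complete run becomes the \emph{trunk}, and a campaign begins.

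\medskip
\textit{Stage 2: the campaign.} A campaign has $J$ rounds of $K$ steps, in which the selfish pool withholds every block it finds. At each step one block is \emph{recommended}. An informed finder \emph{obeys} if it extends this block, and \emph{disobeys} otherwise. A disobedient block stops the campaign at once and starts Stage 3.

The first $J_1$ rounds are \emph{building rounds}. The tip of the trunk is recommended, and the selfish pool extends it too. Selfish and obedient blocks join the trunk.

The other rounds are \emph{lottery rounds}. Such a round proceeds like a building round until the selfish pool finds its first block of the round. This block is mined on the tip of the trunk but does not join the trunk. It starts a side branch, the \emph{bait}. For the rest of the round the tip of the bait is recommended, obedient blocks join the bait, and the selfish pool extends the trunk alone. When the round ends, the bait, if there is one, goes to a \emph{lottery}. With probability $p$ the selfish pool releases the path to the tip of the bait and ends the cycle. Otherwise it abandons the bait.

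The \emph{reserve} is the number of selfish blocks on the trunk with height at least $\ell+2$. The campaign is \emph{safe} if the reserve is at least $2T+3$ and the recommended block has height at least $\ell+2$. It is safe at the start, and only an honest block can make it unsafe. If this happens, the current round ends immediately and counts as the last one. After the last round, unless its lottery has ended the cycle, the selfish pool releases the trunk and ends the cycle.

\medskip
\textit{Stage 3: punishment.} Let $y$ be the block that was recommended to the disobedient miner. For $T$ further steps, the selfish pool builds a withheld chain of its own on $y$. Call the disobedient block and the blocks of these $T$ steps \emph{new}. Then the cycle ends in one of two ways.
\begin{enumerate}
\item[(i)] If the selfish pool found all $T$ blocks, then with probability $p$ it releases the path to the last one.
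\item[(ii)] In all other cases, it considers the parents of the blocks that were in the reserve just before the disobedience. It picks the highest such parent $v$ for which no new block has height $h(v)$ or $h(v)+1$, and releases the path to $v$.
\end{enumerate}
The block $v$ exists: there are at least $2T+3$ candidates, of distinct heights, and each of the $T+1$ new blocks rules out at most two.

\subsection{Renewal Reward Process}

We first determine which blocks survive, and then compute the revenue under obedience.

\begin{lemma}\label{lem:final}
Suppose that at some moment every selfish block is released or abandoned, and the public height is $\ell$. Suppose that from then on the selfish pool extends only blocks of height at least $\ell$. Then every later main chain passes through one of the current public tips.
\end{lemma}
\begin{proof}
The public height never decreases, so all later blocks have height above $\ell$. Hence the block of height $\ell$ on a later main chain exists already. It is public already, because every block that is hidden now is dead.
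\end{proof}

\begin{lemma}\label{lem:fate}
Under hold-up mining, every cycle ends with a unique public tip. A block found up to then survives if and only if it is on the path to this tip. Moreover, the following hold during a campaign.
\begin{enumerate}
\item[(a)] An informed block found before the campaign survives if and only if it is an ancestor of the trunk.
\item[(b)] If nobody disobeys in the rest of the campaign, every informed block on the trunk survives, and a bait that awaits its lottery survives with probability $p$.
\item[(c)] If a miner disobeys, neither its block nor any informed block of the next $T$ steps survives. The current bait survives with probability $p\alpha^T$, and each informed block on the trunk survives with probability at least $p\alpha^T$.
\end{enumerate}
In particular, an obedient block survives with probability at least $p\alpha^T$, whatever the informed miners do afterwards.
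\end{lemma}
\begin{proof}
By induction, a cycle starts with a unique public tip and with all hidden blocks dead. In Stage 1, an honest or informed block either becomes the new unique public tip or is dead at once. During a campaign, up to the first disobedience, every block is public, dead, on the trunk or on the bait. We check the possible endings.

Suppose the cycle ends in Stage 2. The campaign was safe before the last step, and this step raised $\ell$ by at most one. So the tips of the trunk and of the bait are above $\ell$. Beyond the point where they fork, each of the two branches is empty or begins with a withheld selfish block. Releasing one of them therefore leaves the other dead, and the released tip is the unique public tip.

Suppose the cycle ends by (i). If the disobedient block becomes public, its parent is an earlier public block or a proper ancestor of $y$. Its height is then at most $h(y)$. The released tip has height $h(y)+T$, so it is the unique public tip.

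Suppose the cycle ends by (ii). The block $v$ lies on the trunk, above the public height before the disobedience. Its child on the trunk is abandoned, and so is the bait. Hence every public block other than $v$ that is not new has height below $h(v)$. Suppose a new public block $x$ has $h(x)\ge h(v)$, and let $x'$ be its last ancestor that is not new. If $x'\neq v$, the path from $x'$ to $x$ contains a new block of height $h(v)$. If $x'=v$, it contains a new block of height $h(v)+1$. Both contradict the choice of $v$, so $v$ is the unique public tip.

Lemma~\ref{lem:final} now gives the survival criterion. In every ending the released path contains the first block of the trunk, which gives (a). All informed blocks of the trunk lie on the path to the recommended block, because only the selfish pool extends the trunk while there is a bait. This gives (b). It also gives (c), since ending (i) has probability $p\alpha^T$ and neither ending of Stage 3 keeps a new informed block. For the last assertion, condition on whether a disobedience occurs before the fate of the block is decided.
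\end{proof}

\begin{lemma}\label{lem:revenue}
Let $\eta<1/2$ and $\eps>0$. There are $J_1$, $J$ and $p$ such that for every $T$ there are $L$ and $K$ with the following property. Almost surely, if only finitely many blocks are disobedient, then $\liminf_t r_{\SM}(t)/\ell_t\ge V(\alpha,\eta)-\eps$.
\end{lemma}
\begin{proof}
Let $d=\max\{\eta-\alpha,0\}$, so that $V=\alpha/(\alpha+d)$. Since $\alpha,\eta<1/2$, we have $d<\beta$. Choose $J$ large and $\delta\in(0,\alpha/2)$ small so that
\begin{equation}\label{eq:choice}
J_1:=\Big\lfloor\frac{\alpha+dJ}{\beta}\Big\rfloor+1\le J
\qquad\text{and}\qquad
\frac{\alpha-2\delta}{\alpha+d+1/J+2\delta}>V-\eps .
\end{equation}
Then $\alpha+dJ<\beta J_1\le 1+dJ$. Put
\[
p=\frac{\delta}{J},\qquad c=\min\Big\{\alpha+\beta-\eta,\ \frac{\beta J_1-\alpha-dJ}{J}\Big\}>0,\qquad \theta=\frac{\alpha c}{6}.
\]
We give each stage of each cycle its own infinite i.i.d.\ sequence of finders, and each campaign its own $J$ lottery coins. This defines the outcome that a campaign would have under obedience, whatever the miners really do. These outcomes are i.i.d.

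Fix a campaign in which everybody obeys. Let $A(t)$, $B(t)$ and $H(t)$ count the selfish, informed and honest finders among the first $t$ terms of its sequence. By the strong law of large numbers, there is a constant $z\geq 0$ for which the event
\[
G=\big\{\,|A(t)-\alpha t|,\ |B(t)-\beta t|,\ |H(t)-\eta t|\le\theta t+z\ \text{ for all }t\ge0\,\big\}
\]
has probability at least $1-\delta$. Note that $z$ does not depend on $T$, $L$ or $K$.

We first show that for large $L$, and every $K$, the campaign stays safe on $G$. Consider the moment just after its $t$-th block. Put $s=t$ if this block lies in a building round, and $s=(j-1)K$ if it lies in the lottery round $j$. The public height has grown by $H(t)$, and at most $J$ selfish blocks have started baits. So the tip of the trunk and the recommended block both have height at least $\ell+w$, where
\[
w=L-J+A(s)+B(\min\{s,J_1K\})-H(t).
\]
Replace the three counts by their means. In a building round they contribute $(\alpha+\beta-\eta)t\ge ct$. In the lottery round $j$ they contribute at least
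\[
\big(\alpha(j-1)+\beta J_1-\eta j\big)K\ge(\beta J_1-\alpha-dJ)K\ge cJK\ge ct.
\]
On $G$ the total error is at most $3\theta t+3z$, and hence
\[
w\ge L-J-3z+ct/2 .
\]
For large $L$ this gives $w\ge2$. The top $w-1$ blocks of the trunk have height at least $\ell+2$. The trunk gains at most one block per step, so these include all trunk blocks found in the last $w-1$ steps. Here we also count the $L$ steps of the initial run, which is enough because $w\le L+t$. On $G$, the selfish pool found at least $\alpha(w-1)-2\theta t-2z$ blocks in these steps, and all but at most $J$ of them are on the trunk. Since $2\theta\le\alpha c/2$, the reserve is at least
\[
\alpha(L-J-3z-1)-2z-J .
\]
We fix $L$ so large that this is at least $2T+3$. The campaign then stays safe on $G$.

Let $Y$ be the number of blocks that the campaign and its initial run add to the main chain, and let $X$ be the number of selfish blocks among them. Always $0\le X\le Y\le L+JK$. With probability at least $1-2\delta$, the event $G$ holds and no lottery is won. The campaign then runs for all $JK$ steps and the trunk is released. In this case $X\ge A(JK)-J$ and $Y\le L+A(JK)+B(J_1K)+B'$, where $B'$ counts the informed blocks that precede the bait in their lottery round. As $\E B'\le J/\alpha$ and $\beta J_1\le 1+dJ$, we obtain
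\[
\E X\ge(\alpha-2\delta)JK-J,\qquad \E Y\le(\alpha+d+1/J+2\delta)JK+L+J/\alpha .
\]

The waiting stage has a finite mean length $\omega$ that depends only on $\alpha$ and $L$, and it adds at most one block per step to the main chain. Almost surely the $N$-th cycle has length $o(N)$. So neither the unfinished cycle nor finitely many disobedient cycles affect the limit. By Lemma~\ref{lem:fate} and the strong law,
\[
\liminf_{t\to\infty}\frac{r_{\SM}(t)}{\ell_t}\ge\frac{\E X}{\E Y+\omega}.
\]
By~\eqref{eq:choice}, the right side exceeds $V-\eps$ for large $K$.
\end{proof}

\subsection{The Hold-up Theorem}

\begin{theorem}\label{thm:holdup}
Let $0<\alpha<1/2$, $\eta<1/2$, $\eps>0$ and $\lambda\in(0,1)$. With suitable parameters, hold-up mining secures $V(\alpha,\eta)-\eps$ against every population of impatient informed miners whose discount factors are at most $\lambda$.
\end{theorem}
\begin{proof}
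Take $J_1$, $J$ and $p$ from Lemma~\ref{lem:revenue}. Choose $T$ with $\lambda^{T+1}/(1-\lambda)<p$, and then take $L$ and $K$ from the lemma.

We claim that in every equilibrium, every informed finder obeys at every history in which a campaign is running. We use backward induction on the position of the step within the campaign, which is at most $JK$. Suppose the claim holds at all later positions, and let an informed miner find the block of step $t$.

A one-shot miner gets at least $p$ by obeying and $0$ by disobeying, by Lemma~\ref{lem:fate}(b) and (c). For a discounting pool $i$, we compare the two choices on three groups of its blocks.
\begin{itemize}
\item \emph{Earlier blocks.} The fate of blocks from before the campaign, and of blocks on abandoned baits, is fixed. Blocks on the trunk survive surely if $i$ obeys. Blocks on the current bait survive with probability $p$ if $i$ obeys, and $p\alpha^T$ if it does not. So disobeying gains nothing here.
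\item \emph{The current block.} It is worth at least $p\lambda_i^t$ if $i$ obeys, and nothing otherwise.
\item \emph{Later blocks.} They are worth at least $0$ if $i$ obeys. Otherwise they are worth at most $\sum_{s>t+T}\lambda_i^s<p\lambda_i^t$, by Lemma~\ref{lem:fate}(c).
\end{itemize}
Obeying is strictly better, which proves the claim. Lemma~\ref{lem:revenue} now gives $\RREV_{\SM}\ge V-\eps$ in every equilibrium.

Existence follows by the usual truncation argument~\cite{fl83}. The game has perfect information and finitely many actions at each history. The fate of an informed block is decided at once in Stage 1, and within $JK+T$ steps otherwise. Solve the game truncated after $N$ steps by backward induction, and pass to a subsequence of these pure solutions that converges at each of the countably many histories. The payoff of each player depends on distant steps by a uniformly vanishing amount. Hence the limit admits no profitable one-step deviation, and for the same reason it is subgame perfect.
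\end{proof}

By Proposition~\ref{prop:upper}, the selfish pool could gain at most $\eps$ by breaking its commitment. The commitment serves to shape what the others expect. Against one-shot miners, a suspicion does the same job.

\begin{theorem}\label{thm:reputation}
Let $0<\alpha<1/2$, $\eta<1/2$ and $\eps>0$, and let all informed miners be one-shot. Let $\sigma$ be hold-up mining with $T=1$ and the parameters of Lemma~\ref{lem:revenue}. Suppose the miners believe that the selfish pool plays $\sigma$ with probability $\pi>0$ and an arbitrary other strategy otherwise, and that they play a Nash equilibrium given this belief. Then $\sigma$ earns $\RREV_{\SM}\ge V(\alpha,\eta)-\eps$.

Consequently, if the selfish pool is committed to $\sigma$ with probability $\pi\in(0,1)$ and is otherwise free, the free type earns at least $V(\alpha,\eta)-\eps$ in every Bayes--Nash equilibrium.
\end{theorem}
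\begin{proof}
Let $P$ be the law of the play under the miners' belief, and let $C$ be the event that the selfish pool plays $\sigma$. Let $D$ be the event that all its moves are moves that $\sigma$ makes with positive probability. Then $D$ holds almost surely on $C$. Let $\mathcal F_t$ describe the history up to the placement of block $t$, and put $\pi_t=P(C\mid\mathcal F_t)$. An informed finder's own choice does not change this posterior.

Suppose the history so far is consistent with $\sigma$, and the finder of step $t$ disobeys. On $D$ its block does not survive, so its expected payoff is at most $1-P(D\mid\mathcal F_t)$. By Lemma~\ref{lem:fate}, obeying would have given at least $\pi_t\,p\alpha$. The finder responds optimally at every history of positive probability. So, almost surely, disobedience at step $t$ implies
\begin{equation}\label{eq:rep}
1-P(D\mid\mathcal F_t)\ge\pi_t\,p\alpha .
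\end{equation}
By L\'evy's zero--one law, the left side tends to $0$ almost surely on $D$. The martingale $\pi_t$ converges to $\pi_\infty=P(C\mid\mathcal F_\infty)$. This limit is positive almost surely on $C$, because $P(C\cap\{\pi_\infty=0\})=\E[\pi_\infty\mathbf 1_{\{\pi_\infty=0\}}]=0$. Thus under $\sigma$, almost surely,~\eqref{eq:rep} holds only finitely often, and Lemma~\ref{lem:revenue} applies. The last statement follows because the free type can imitate $\sigma$.
\end{proof}

\section{The Mining Game and Equilibria}\label{sec:game}

We now let the informed miners be \emph{patient} pools, which maximize their relative revenue as in~\cite{zhang}. A punishment of bounded length costs such a pool nothing, so the proof of Theorem~\ref{thm:holdup} does not apply. A small selfish pool cannot exclude anybody forever by itself. It needs the help of the other pools, and it must obtain this help in every equilibrium.

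\subsection{Strategy Space}

There are $n$ informed pools with positive powers $m_1,\dots,m_n$ that sum to $\beta$. Their actions are those of Section~\ref{sec:model}, and pool $i$ maximizes $\RREV_i$. We assume that
\begin{equation}\label{eq:size}
\mu_j:=1-\eta-m_j>1/2\qquad\text{for all }j .
\end{equation}
Fix numbers $0<\varphi_1<\dots<\varphi_n<\min_j m_j$ and put $g_i=1/(1-\alpha\varphi_i)$. Then
\begin{equation}\label{eq:rank}
1<g_1<\dots<g_n<1/\mu_j\qquad\text{for all }j .
\end{equation}
The selfish pool commits to the following strategy. At each change of phase it abandons all its unreleased blocks.

\medskip
\textit{Phase I: hold-up.} The selfish pool runs Stages 1 and 2 of hold-up mining, with $T=1$ and the parameters of Lemma~\ref{lem:revenue}. In Stage 1 it now recommends the public tip. If a pool $j$ disobeys in either stage, Phase II$(j)$ begins.

\medskip
\textit{Phase II$(j)$: exclusion of $j$.} Call the selfish pool and the informed pools other than $j$ \emph{loyal}. Their total power is $\mu_j$. The phase consists of races $k=1,2,\dots$. Before each race, the selfish pool mines on a public tip until it finds a block, and nothing is recommended. It withholds this block, which starts a new trunk. During the next $k$ steps the tip of the trunk is recommended to the loyal pools, and the selfish pool extends it as well. Only loyal blocks join the trunk, so the blocks of $j$ are bypassed. The race ends after these $k$ steps, or earlier if the public height reaches the tip of the trunk. The selfish pool then releases the trunk. If a loyal pool $i$ disobeys during a race, Phase III$(i)$ begins.

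\medskip
\textit{Phase III$(i)$: retreat.} From now on the selfish pool always extends a public tip. It abandons each of its blocks independently with probability $\varphi_i$, and releases it at once otherwise.

\subsection{Expected Reward Functions}

If everybody obeys in Phase I, the cycles are i.i.d.\ with finite mean length. Each pool has a positive chance of placing a block on the trunk in the first building round. So the share $r_i(t)/\ell_t$ converges almost surely to a constant $u_i>0$. The next two lemmas treat the other phases. Both hold from any history in the phase concerned.

\begin{lemma}\label{lem:exclusion}
In Phase II$(j)$, for all strategies of the informed pools, the following holds almost surely. If no loyal pool ever disobeys, then the share of each loyal pool $i$ tends to $m_i/\mu_j$, and the share of $j$ tends to $0$.
\end{lemma}
\begin{proof}
Write $\mu=\mu_j$. Give each race its own infinite i.i.d.\ sequence of finders. For race $k$, let $W(t)$ be the number of loyal finders minus the number of other finders among the first $t$ terms. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely the following holds for all large $k$: for every $t\le k$, the number of blocks of each player among the first $t$ terms is within $k^{2/3}$ of its mean. In particular,
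\begin{equation}\label{eq:walk}
W(t)=(2\mu-1)t+O(k^{2/3})\qquad\text{for }0\le t\le k .
\end{equation}

After $t$ steps of the race, the tip of the trunk is at least $1+W(t)$ above the public height. Call race $k$ \emph{complete} if it lasts $k$ steps. By~\eqref{eq:size} and~\eqref{eq:walk}, an incomplete race lasts $O(k^{2/3})$ steps. A race is complete whenever $W(t)\ge0$ for all $t$. This event has a fixed positive probability and is independent across races. Hence a positive fraction of the first $N$ races is complete, and the total length $\Lambda_N$ of these complete races is $\Omega(N^2)$.

Consider a complete race with large $k$, and let $x$ be a public tip after the release. Since $W(k)>0$, the tip of the trunk is higher than all blocks that were public before. So $x$ descends from the trunk. Let its last trunk ancestor, possibly $x$ itself, be the block of step $s$ of the race, with $s=0$ for the first block. The rest of the path to $x$ consists of non-loyal blocks found after step $s$. As $x$ is at least as high as the tip of the trunk, $W(k)-W(s)\le0$. By~\eqref{eq:walk}, $k-s=O(k^{2/3})$. Thus all but the last $O(k^{2/3})$ blocks of the trunk are ancestors of every public tip, and they survive by Lemma~\ref{lem:final}. Also, the race raises the public height by $\mu k+O(k^{2/3})$.

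The waiting times before the first $N$ races are i.i.d.\ geometric and sum to $O(N)$. Waiting periods and incomplete races raise the public height by at most their length. So from the end of race $N$ to the end of race $N+1$, the public height is $\mu\Lambda_N+O(N^{5/3})$. During this time the main chain has at least $m_i\Lambda_N-O(N^{5/3})$ blocks of each loyal pool $i$, and at least $\alpha\Lambda_N-O(N^{5/3})$ selfish blocks. These powers sum to $\mu$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:retreat}
In Phase III$(i)$, a pool $a$ that always extends a public tip earns at least $g_im_a$, whatever the others do. The payoffs of the informed pools always sum to at most $g_i\beta$. Hence it is an equilibrium for all of them to extend public tips, and every equilibrium pays each pool $a$ exactly $g_im_a$.
\end{lemma}
\begin{proof}
In this phase a block that is hidden at the end of a step is dead. So the new public blocks form a single chain, and they all survive. If $b(t)$ of the first $t$ blocks are public informed blocks, then almost surely
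\[
\ell_t=b(t)+\big(\eta+\alpha(1-\varphi_i)\big)t+o(t),\qquad b(t)\le\beta t+o(t).
\]
Thus $\ell_t\le t/g_i+o(t)$, which gives the guarantee. The ratio $b(t)/\ell_t$ increases with $b(t)$, so it is at most $g_i\beta+o(1)$. This bounds the sum of the payoffs. The guarantees also sum to $g_i\beta$, which gives the last sentence.
\end{proof}

\subsection{Equilibria Characterization}

\begin{theorem}\label{thm:patient}
Let $0<\alpha<1/2$ and $\eps>0$. Let the informed miners be patient pools with $m_j+\eta<1/2$ for all $j$. Under the strategy above an equilibrium exists, and in every equilibrium all pools obey forever in Phase I. In particular, the strategy secures $V(\alpha,\eta)-\eps$.
\end{theorem}
\begin{proof}
Fix an equilibrium. If a pool takes an action with positive probability at some history, its payoff after this action equals its equilibrium payoff at that history. This is at least its payoff from any other strategy. We compare disobedience with the \emph{docile} strategy, which obeys every recommendation addressed to the pool and otherwise extends a public tip.

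First fix $j$. We show by induction on $i$ that no loyal pool $i$ disobeys at any history of Phase II$(j)$. Suppose this holds for all loyal pools with smaller index. If $i$ disobeys, it gets $g_im_i$ by Lemma~\ref{lem:retreat}. Suppose it plays the docile strategy instead. If Phase II$(j)$ lasts forever, it gets $m_i/\mu_j$ by Lemma~\ref{lem:exclusion}. Otherwise the phase is ended by a pool $i'>i$, and $i$ gets at least $g_{i'}m_i$. By~\eqref{eq:rank}, each of these finitely many values exceeds $g_im_i$. So $i$ does not disobey.

It follows from Lemma~\ref{lem:exclusion} that a pool $j$ which disobeys in Phase I gets $0$. With the docile strategy it gets $u_j>0$ if Phase I lasts forever. It gets at least $m_j$ if another pool ends Phase I. So nobody disobeys in Phase I, and Lemma~\ref{lem:revenue} gives $\RREV_{\SM}\ge V-\eps$.

It remains to exhibit an equilibrium. Let all pools be docile. In Phase III this is an equilibrium by Lemma~\ref{lem:retreat}. In Phase II$(j)$, pool $j$ gets $0$ whatever it does. A loyal pool $i$ gets $m_i/\mu_j$ if it never disobeys, and at most $g_im_i<m_i/\mu_j$ once it does. In Phase I, pool $j$ gets $u_j$ if it never disobeys, and $0$ once it does. So no pool has a profitable deviation at any history.
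\end{proof}

For $\eta=0$ every pool is strategic, as in the mining game of~\cite{zhang}.

\begin{corollary}\label{cor:all}
Suppose that all power belongs to finitely many patient pools, each with positive power below $1/2$. Let any one of them, for instance the smallest, be able to commit and to withhold blocks, and let the others be informed miners. Then this pool can secure $1-\eps$ for every $\eps>0$.
\end{corollary}

The bound $1/2$ in the corollary cannot be raised. Suppose an informed pool has $m_j>1/2$. If it always extends a public tip, then $\ell_t\ge m_jt-o(t)$, so all others together get a share of at most $(1-m_j)/m_j$. Pool $j$ can thus guarantee the rest, and $\RREV_{\SM}\le(1-m_j)/m_j<1$ in every equilibrium.

\section{The Honest Majority Threshold}\label{sec:majority}

When $\eta<1/2$, Theorem~\ref{thm:holdup} lets a pool of any size more than double its share. We now show that an honest majority stops small pools. No assumption on the motives of the informed miners is needed.

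\begin{theorem}\label{thm:majority}
Let $\eta>1/2$ and $\alpha\le(2\eta-1)/30$. For all strategies of the selfish pool and of the informed miners, $\RREV_{\SM}\le\alpha$. Honest mining attains this bound.
\end{theorem}
\begin{proof}
If the selfish pool mines honestly, no block is hidden and all blocks form one chain, so it earns $\alpha$. Now fix arbitrary strategies and put $\Delta=2\eta-1$.

Call the state between two steps \emph{calm} if the tree has exactly one block of maximum height and this block is public. Call a step an \emph{attempt} if it begins in a calm state, the selfish pool finds the block, and it does not both place the block on the public tip and release it at once. Every other step that begins in a calm state raises $\ell$ by one and ends in a calm state. Among the first $t$ steps, let $N_t$ count the attempts, and let $U_t$ count the steps that do not begin in a calm state. Then $\ell_t\ge t-N_t-U_t$.

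We first bound $U_t$. Let $\Phi=0$ in calm states. In other states let $\Phi=1+h_{\max}-\ell$, where $h_{\max}$ is the maximum height of any block. Releases never increase $\Phi$, and an attempt increases it by at most $2$. In a state that is not calm, an honest block lowers $\Phi$ by at least $1$: it raises $\ell$ if $h_{\max}>\ell$, and it restores calm if $h_{\max}=\ell$. Any other block raises $\Phi$ by at most $1$. Hence $0\le\E\Phi_t\le2\,\E N_t-\Delta\,\E U_t$. Since $\Delta\le1$, we get
\begin{equation}\label{eq:height}
\E\ell_t\ge t-\frac3\Delta\,\E N_t .
\end{equation}

Next we bound the risk of an attempt. Let $x$ be its block. Define the \emph{deficit} as $\ell$ minus the maximum height in the subtree rooted at $x$. With probability at least $\eta^2/2$, the next two blocks are honest and do not descend from $x$. Indeed, in at most one of these two steps can the honest pool face a tie, and that tie is between $x$ and one other block. After these two steps the deficit is at least $1$.

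While the deficit is positive, $x$ is off the main chain, and only the selfish pool may extend its subtree. Each honest block then raises the deficit by one, each selfish block lowers it by at most one, and nothing else lowers it. So $(\alpha/\eta)^{\text{deficit}}$ is a supermartingale until the deficit reaches $0$, and this happens with probability at most $\alpha/\eta$. Therefore, given the history up to the attempt, $x$ is off the main chain forever after the next two steps with probability at least
\[
\frac{\eta^2}{2}\Big(1-\frac\alpha\eta\Big)=\frac{\eta(\eta-\alpha)}{2}\ge\frac14\Big(\frac12-\frac1{30}\Big)>\frac1{10}.
\]
It follows that $\E r_{\SM}(t)\le\alpha t-(\E N_t-2)/10$. Combining this with~\eqref{eq:height} and $3\alpha/\Delta\le1/10$ gives
\[
\E\big[r_{\SM}(t)-\alpha\ell_t\big]\le 1/5 .
\]

The same argument applies after any finite history, with a constant that depends on that history in place of $1/5$. Let $Z=\liminf_t(r_{\SM}(t)-\alpha\ell_t)/t\in[-1,1]$, and let $\mathcal G_s$ describe the first $s$ steps. Fatou's lemma gives $\E[Z\mid\mathcal G_s]\le0$ for every $s$. Letting $s\to\infty$ gives $Z\le0$ almost surely. Since $\ell_t\ge\eta t-o(t)$, we conclude that $\liminf_t r_{\SM}(t)/\ell_t\le\alpha$ almost surely.
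\end{proof}

\section{Discussion}\label{sec:discussion}

Mining behind a hidden block would neutralize the hiding if the block were certain to be released. The release is the owner's decision, however, and in our model this turns the spy's information against those who use it. If all other miners ignored hidden blocks, a pool with $1\%$ of the power could earn only $1\%$ (Theorem~\ref{thm:majority}). If they are all informed and impatient, it can earn more than $99\%$ (Theorem~\ref{thm:holdup}). A common refusal to extend unavailable blocks would protect them, but during a campaign each of them strictly prefers to give in.

Three limitations should be kept in mind. First, only one pool withholds blocks, and the others never mine below the public height. Miners who are willing to stay on a shorter chain have other equilibria~\cite{inertial}, and we do not treat competition among several committed pools. Second, participation is fixed. Miners with running costs may switch off rather than accept a small chance of payment, as in~\cite{bdos}, and a visible attack may lower the value of the coin. Third, the waiting stage lasts about $\alpha^{-L}$ steps, and campaigns can be very long. The theorems identify the long-run value of the game and do not claim that it can be approached quickly.

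Two parts of the picture remain open. For $\eta\ge1/2$ we know the value only for the small pools of Theorem~\ref{thm:majority}. We also do not know it for patient pools with $m_j+\eta\ge1/2$. It would further be useful to know how much of $V(\alpha,\eta)$ remains when the depth of a reorganization is bounded.

\end{document}
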